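# Differentially Private Interval Observers of Asymptotically Minimal Width

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study guaranteed state estimation under $(\epsilon,\delta)$-differential privacy, for signals that are adjacent when their $\ell_1$ distance is at most $\rho$. Degue and Le Ny showed that white truncated Laplace noise makes such estimation possible. We determine the smallest amplitude of any private bounded perturbation of the signal, up to $\rho$ on every horizon and up to $O(\delta)$ on an infinite horizon, for fixed $\epsilon$ and $\rho$. We then extend bounded perturbation to filtered signals and use it to design an interval observer. The system is assumed linear and detectable, with disturbances in uniformly bounded boxes and process disturbance widths bounded away from zero. As $\delta\to0$, the worst-case width of this observer is, at all times simultaneously, within a factor $1+o(1)$ of the best achievable by any causal, non-interactive private estimator. This holds with or without a trusted aggregator. In the market example of Degue and Le Ny, the width drops from order $\ln(1/\delta)$ to order $\sqrt{\ln(1/\delta)}$.

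## I. Introduction

Operators of traffic, energy and health monitoring systems often need bounds that are certain to contain a quantity of interest, and must compute them from personal data. Differential privacy [2] limits what the published bounds reveal, and interval observers [3] provide such bounds when the disturbances are bounded. Combining the two requires privacy noise that is itself bounded. It is then natural to ask how narrow the intervals can be.

Degue and Le Ny [1] gave a first design. Their main theorem states that $m$ real values can be released privately by adding independent Laplace variables truncated at

$$a_m=\frac\rho\epsilon\ln\Big(1+\frac{e^\epsilon m(1-e^{-\epsilon/m})}{2\delta}\Big),\qquad a_\infty=\frac\rho\epsilon\ln\Big(1+\frac{\epsilon e^\epsilon}{2\delta}\Big).\tag{1}$$

Their observer treats this perturbation as additional measurement noise. The case $m=1$ is due to Geng et al. [4], and a distance-dependent analysis of coordinatewise truncated noise appears in [5, Sec. 6.2]. Dagan and Kur [6] construct bounded noise for $k$ arbitrary queries, with an amplitude that grows as $\sqrt k$.

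Later work on set-valued estimation optimizes the law of white bounded noise numerically [7], or adopts a deterministic notion of privacy [8]. Filtering a signal before perturbing it is known to reduce mean square errors [9], [10]. To our knowledge, neither the minimal amplitude on an infinite horizon nor the minimal width of a private interval estimator has been determined.

This paper makes three contributions.

1. The radius $a_1$ suffices on every horizon. On an infinite horizon, no mechanism improves on it by more than $O(\delta)$, whereas $a_\infty-a_1$ tends to a positive constant (Theorem 1). Sufficiency is a short calculation in the spirit of [4], [5], and the new part is the lower bound.
2. A family of linear filters with bounded row and column sums can be released with bounded noise whose amplitude does not depend on the horizon (Theorem 2).
3. For detectable systems whose process disturbance widths are bounded away from zero, this yields an observer of asymptotically minimal width as $\delta\to0$ (Theorem 3). The minimal width is a modulus of continuity of the system.

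The duality between moduli of continuity and linear estimators is classical in optimal recovery [11], [12], and moduli have been used for private estimation in [13], [14]. The difficulty here is to attain the modulus at infinitely many times, with probability one, on a single privacy budget.

Section II states the problem. Section III contains the mechanisms, the observer and the lower bounds. Section IV treats the example of [1].

*Notation.* We write $|x|_1$ for the 1-norm of a vector, $|x|$ for its entrywise absolute value, and $\|y\|_1$, $\|y\|_\infty$ for the norms of a signal over all times and coordinates. Vector inequalities are entrywise, $\mathbf 1$ is the all-ones vector, and $u^+=\max\{u,0\}$. Mechanisms are Markov kernels.

## II. Background

### A. System Model

Consider $n$ agents, each producing one scalar measurement per period, and the public model

$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t,\qquad z_t=\Phi x_t,\tag{2}$$

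for $0\le t\le T\le\infty$, with $y_t\in\mathbb R^n$ and $z_t\in\mathbb R^q$. A trajectory is *admissible* if $x_0$, $w_t$ and $v_t$ lie in given boxes, whose vectors of side lengths are $\Delta^x$, $\Delta^w_t$ and $\Delta^v_t$. After subtracting a public nominal trajectory, we may assume that all boxes are centered at zero.

**Assumption 1.** *The side lengths are bounded uniformly in $t$, and $\Delta^w_t\ge\mu\mathbf 1$ for some $\mu>0$ and all $t$.*

**Assumption 2.** *There is a matrix $L$ such that $F=A-LC$ is Schur stable.*

The lower bound $\mu$ is not required in [1]. On the other hand, we do not need $F$ or $\Phi$ to be nonnegative. These assumptions are used only in Section III-C.

### B. Interval Estimators and Problem Statement

Partition the agents into groups $I_1,\dots,I_r$, within which raw data may be pooled. The case $r=n$ is the setting of [1], where each agent protects its own data. The case $r=1$ corresponds to a trusted aggregator.

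**Definition 1.** *In a private interval estimator, each group sends at time $t$ a message computed from its own measurements up to time $t$ and its own randomness, which is independent across groups. An aggregator computes bounds $\underline z_t,\overline z_t$ from the messages received up to time $t$. The sequence of all messages must be $(\epsilon,\delta)$-differentially private, and on every admissible trajectory $\underline z_t\le z_t\le\overline z_t$ must hold almost surely for all $t$.*

No linearity is assumed. The *width* $W_{t,i}$ of an estimator is the smallest constant that bounds $\overline z_{t,i}-\underline z_{t,i}$ almost surely on every admissible trajectory. We want to minimize it for all $t$ and $i$ at once.

The answer involves the modulus

$$\omega_{t,i}(R)=\max\Big\{z_{t,i}-z'_{t,i}\ :\ \sum_{s\le t}\sum_{j\in I_k}|y_{s,j}-y'_{s,j}|\le R\ \text{ for all }k\Big\},\tag{3}$$

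where the maximum is over pairs of admissible trajectories. This is a linear program.

### C. Differential Privacy

As in [1], two signals $y,y'$, admissible or not, are adjacent if $\|y-y'\|_1\le\rho$. A mechanism $M$ is $(\epsilon,\delta)$-differentially private if

$$\mathbb P(M(y)\in S)\le e^\epsilon\,\mathbb P(M(y')\in S)+\delta\tag{4}$$

for all adjacent $y,y'$ and all measurable $S$. By the monotone class theorem, it suffices to check such an inequality on events that involve finitely many coordinates.

Throughout, $\epsilon>0$, $\rho>0$ and $0<\delta<1/2$. We set

$$\lambda=\frac\rho\epsilon,\qquad a_\star=a_1=\lambda\ln\Big(1+\frac{e^\epsilon-1}{2\delta}\Big)>\rho,\qquad R_\delta=2\rho\big(\lceil a_\star/\rho\rceil-1\big).$$

Thus $R_\delta>0$ and $2(a_\star-\rho)\le R_\delta<2a_\star$. Iterating (4) along a segment shows that, if $\|y-y'\|_1\le k\rho$ with $k$ an integer, then

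$$\mathbb P(M(y)\in S)\le e^{k\epsilon}\,\mathbb P(M(y')\in S)+\delta\frac{e^{k\epsilon}-1}{e^\epsilon-1}.\tag{5}$$

The next lemma is a standard consequence of (5). See [15] for related anti-concentration bounds.

**Lemma 1.** *If $M$ is $(\epsilon,\delta)$-differentially private and $\|y-y'\|_1\le R_\delta$, then the laws of $M(y)$ and $M(y')$ are not mutually singular.*

*Proof.* Suppose that $S$ is null for $M(y)$ and its complement is null for $M(y')$. Take $k=R_\delta/(2\rho)$. Since $k\rho<a_\star$, the last term of (5) is less than $1/2$. Under $M((y+y')/2)$, both $S$ and its complement then have probability less than $1/2$, a contradiction. □

## III. Design of the Optimal Private Interval Observer

### A. Minimal Amplitude of an Input Perturbation

**Theorem 1.**

*(i) Let the coordinates of $\zeta$ be iid with density proportional to $e^{-|x|/\lambda}$ on $[-a_\star,a_\star]$. For every $n$ and every $T\le\infty$, publishing $y+\zeta$ is $(\epsilon,\delta)$-differentially private.*

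*(ii) Let $M$ be any $(\epsilon,\delta)$-differentially private mechanism such that $\|M(y)-y\|_\infty\le a$ almost surely for every $y$. Then $a\ge a_\star-\rho$. If moreover $T=\infty$ and $40e^{3\epsilon}\delta<1$, then*

$$a\ge a_\star+\lambda\ln\big(1-40e^{3\epsilon}\delta\big).\tag{6}$$

The radius $a_m$ in (1) exceeds $a_\star$ for all $m\ge2$, and $a_\infty-a_\star\to\lambda\ln\frac{\epsilon}{1-e^{-\epsilon}}>0$ as $\delta\to0$. In part (ii), the error may be correlated, data-dependent and noncausal.

*Proof.* (i) Consider finitely many coordinates and a shift $d$ with $|d|_1\le\rho$. On the cube of radius $a_\star$, the density of $\zeta+d$ is at most $e^\epsilon$ times that of $\zeta$. The probability that $\zeta+d$ leaves the cube is at most

$$\sum_j\mathbb P(\zeta_j>a_\star-|d_j|)=\delta\sum_j\frac{e^{|d_j|/\lambda}-1}{e^\epsilon-1}\le\delta\sum_j\frac{|d_j|}{\rho}\le\delta,$$

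by convexity of the exponential. This proves (4).

(ii) If $2a<R_\delta$, two signals that differ by $R_\delta$ in one coordinate have disjoint output ranges, contradicting Lemma 1. Hence $a\ge a_\star-\rho$. To prove (6), rescale so that $\rho=1$ and index the coordinates by $\mathbb N$.

*Step 1: reduction to symmetric additive noise.* We use a standard averaging argument. Let the first $m$ coordinates of $Y$ be uniform on $[-m,m]^m$ and the others be zero. Let $\Xi$ consist of the first $m$ coordinates of $M(Y)-Y$.

Take $d\in\mathbb R^m$ with $|d|_1\le1$ and a measurable $f$ with values in $[0,1]$. Apply (4) to the inputs $Y$ and $Y-d$, whose laws are within total variation $1/(2m)$. This gives

$$\mathbb Ef(\Xi+d)\le e^\epsilon\,\mathbb Ef(\Xi)+\delta+e^\epsilon/(2m).$$

The inequality is preserved if we apply an independent, uniformly random signed permutation to $\Xi$.

Pad the result with zeros and take a weak limit point in the compact space $[-a,a]^{\mathbb N}$ as $m\to\infty$. The limit $X$ is invariant in law under finite permutations and sign changes. For finitely supported $d$ with $|d|_1\le1$, it satisfies

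$$\mathbb P(X+d\in S)\le e^\epsilon\,\mathbb P(X\in S)+\delta.\tag{7}$$

Indeed, the inequality passes to the limit for continuous $f$. It then extends to closed sets by monotone approximation and to Borel sets by inner regularity.

*Step 2: conditioning.* By de Finetti's theorem [16], the empirical measures of the exchangeable sequence $X$ converge almost surely to a random law $\nu$, and given $\nu$ the $X_j$ are iid with law $\nu$. Changing finitely many coordinates does not change $\nu$. In particular, flipping the sign of $X_1$ shows that $\nu$ is symmetric. So $H(u)=\nu([u,\infty))$ satisfies $H(0)\ge1/2$.

Let $d_1,d_2\ge0$ with $d_1+d_2=1$. Apply (7) to the sets $\{X_1\ge u_1+d_1,\ X_2\ge u_2+d_2,\ \nu\in B\}$ and maximize over $B$. We obtain

$$\mathbb E\big(H(u_1)H(u_2)-e^\epsilon H(u_1+d_1)H(u_2+d_2)\big)^+\le\delta.\tag{8}$$

Taking $u_2=-\infty$ and $d_1=1$ gives $\mathbb E(H(u)-e^\epsilon H(u+1))^+\le\delta$. Therefore $\mathbb E(H(0)-e^{2\epsilon}H(2))^+\le(1+e^\epsilon)\delta$. By Markov's inequality, the event $\mathcal G=\{H(2)\ge e^{-2\epsilon}/4\}$ has probability at least $1-8e^\epsilon\delta>0$. This forces $a\ge2$.

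*Step 3: averaging around a circle.* Fix $a'>a$ and write $a'=\alpha+k$, with $\alpha\in[1,2)$ and $k\ge1$ an integer. For $u\in[0,\alpha]$, let $\eta(u)$ be the smallest nonnegative number such that

$$\begin{aligned}H(u)&\le e^\epsilon H(u+1)+\eta(u)&&\text{if }u\le\alpha-1,\\ H(u)H(0)&\le e^\epsilon H(\alpha)H(u+1-\alpha)+\eta(u)&&\text{if }u>\alpha-1.\end{aligned}$$

By (8), $\mathbb E\eta(u)\le\delta$. On $\mathcal G$, the first term of each right-hand side is at least $e^{-3\epsilon}/16$.

Take logarithms, use $\ln(x+\eta)\le\ln x+\eta/x$, and integrate over $u\in[0,\alpha]$. The second case occurs on an interval of length one, and $\int_0^\alpha\ln H$ appears on both sides and cancels. Hence, on $\mathcal G$,

$$\ln H(0)\le\alpha\epsilon+\ln H(\alpha)+16e^{3\epsilon}\int_0^\alpha\eta(u)\,du.$$

Since $e^{-x}\ge1-x$, it follows that $H(\alpha)\ge\frac12e^{-\alpha\epsilon}\big(\mathbf 1_{\mathcal G}-16e^{3\epsilon}\int_0^\alpha\eta\big)$, both on and off $\mathcal G$. Taking expectations, with $\vartheta=1-40e^{3\epsilon}\delta$, gives

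$$\mathbb P(X_1\ge\alpha)\ge\tfrac12\vartheta e^{-\alpha\epsilon}.$$

On the other hand, $\mathbb P(X_1\ge a')=0$, so iterating (7) gives $\mathbb P(X_1\ge\alpha)\le\delta(e^{k\epsilon}-1)/(e^\epsilon-1)$. Combining the two bounds,

$$e^{a'\epsilon}\ge e^{\alpha\epsilon}+\vartheta\,\frac{e^\epsilon-1}{2\delta}\ge\vartheta e^{a_\star\epsilon}.$$

Letting $a'\downarrow a$ proves (6). □

### B. Bounded Noise for Filtered Signals

Theorem 1 leaves almost no room to reduce the amplitude, but amplitude is not what determines the width. If $y+\zeta$ passes through a filter $g$, a guaranteed bound must allow for an error $a_\star\|g\|_1$. The next theorem replaces this with approximately $a_\star\|g\|_\infty$ when $\delta$ is small, for infinitely many filters at once.

Let $G$ be a matrix with countably many rows, whose columns are indexed by the coordinates of the signal $y$. Suppose that each row is nonzero and finitely supported, and that

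$$|G_{ij}|\le1,\qquad\sum_jG_{ij}^2\le\sigma,\qquad\sum_i|G_{ij}|\le\kappa.\tag{9}$$

For any $\theta\in(0,1)$, define

$$\Lambda=\ln\Big(1+\frac{3\kappa\epsilon}\delta\Big),\qquad b=\rho+\lambda+\frac\lambda\theta\big(\Lambda-\sigma\ln(1-\theta^2)\big).\tag{10}$$

Let the $\zeta_j$ be untruncated Laplace variables of scale $\lambda$ and the $U_i$ be uniform on $[-b,b)$, all independent. With $Z=G\zeta$, set

$$\xi_i=\begin{cases}Z_i&\text{if }|Z_i|\le b,\\ U_i&\text{otherwise.}\end{cases}\tag{11}$$

**Theorem 2.** *Under (9), publishing $Gy+\xi$ is $(\epsilon,\delta)$-differentially private, and $\|\xi\|_\infty\le b$. For $\theta=\Lambda/(\Lambda+\sigma)$,*

$$b\le\rho+\lambda+\lambda\Big(1+\frac\sigma\Lambda\Big)\Big(\Lambda+\sigma\ln\Big(1+\frac\Lambda\sigma\Big)\Big).\tag{12}$$

*Proof.* The bound on $\xi$ is immediate, and (12) follows from $1-\theta^2\ge1-\theta$.

Let $y,y'$ be adjacent, $d=y-y'$ and $h=Gd$. Then $|h_i|\le\rho$ and $\sum_i|h_i|\le\kappa\rho$. Put $\zeta'=\zeta+d$, and let $U'_i$ be $U_i+h_i$ reduced modulo $2b$ to $[-b,b)$. Let $\xi'$ be the noise (11) built from $(\zeta',U')$.

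The sequence $U'$ has the law of $U$ and is independent of $\zeta$. By the density ratio of the Laplace distribution, the law of $(\zeta',U')$ is at most $e^\epsilon$ times that of $(\zeta,U)$.

We have $(Gy+\xi)_i=(Gy'+\xi')_i$ outside the event $B_i$ on which one of the following occurs:

- exactly one of $|Z_i|$ and $|Z_i+h_i|$ exceeds $b$;
- $|Z_i|>b$ and $U_i+h_i\notin[-b,b)$.

Therefore

$$\mathbb P(Gy+\xi\in S)\le e^\epsilon\,\mathbb P(Gy'+\xi\in S)+\sum_i\mathbb P(B_i).\tag{13}$$

The density $f_i$ of $Z_i$ is a convolution of even log-concave densities, so it is even and nonincreasing on $[0,\infty)$. With $Q_i=\mathbb P(Z_i>b-\rho-\lambda)$, this gives $f_i(b-\rho)\le Q_i/\lambda$.

In the first case above, $Z_i$ lies in a set of length $2|h_i|$ contained in $\{|x|\ge b-\rho\}$. This has probability at most $2|h_i|Q_i/\lambda$. The second case has probability at most $2Q_i\cdot|h_i|/(2b)\le|h_i|Q_i/\lambda$. Hence $\mathbb P(B_i)\le3|h_i|Q_i/\lambda$.

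Finally, convexity of $x\mapsto-\ln(1-\theta^2x)$ on $[0,1]$ gives

$$\mathbb Ee^{\theta Z_i/\lambda}=\prod_j(1-\theta^2G_{ij}^2)^{-1}\le(1-\theta^2)^{-\sigma}.$$

By Chernoff's bound and (10), $Q_i\le e^{-\Lambda}$. The sum in (13) is thus at most $3\kappa\epsilon e^{-\Lambda}\le\delta$. □

On an infinite horizon, the replacement in (11) may occur infinitely often. Privacy survives because the probability of a mismatch at row $i$ is proportional to $|h_i|$, and these numbers are summable.

### C. The Observer

Fix a time $t$ and the $i$th row $\varphi^{\mathrm T}$ of $\Phi$, and write $\omega=\omega_{t,i}$. To filter coefficients $g=(g_0,\dots,g_t)$, with $g_s\in\mathbb R^n$, associate the adjoint sequence

$$\psi_t=\varphi-C^{\mathrm T}g_t,\qquad\psi_s=A^{\mathrm T}\psi_{s+1}-C^{\mathrm T}g_s.$$

Substituting (2) backward in time gives

$$z_{t,i}-\sum_{s\le t}g_s^{\mathrm T}y_s=\psi_0^{\mathrm T}x_0+\sum_{s<t}\psi_{s+1}^{\mathrm T}w_s-\sum_{s\le t}g_s^{\mathrm T}v_s.\tag{14}$$

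On admissible trajectories, this error is at most $D(g)/2$ in absolute value, where

$$D(g)=|\psi_0|^{\mathrm T}\Delta^x+\sum_{s<t}|\psi_{s+1}|^{\mathrm T}\Delta^w_s+\sum_{s\le t}|g_s|^{\mathrm T}\Delta^v_s.$$

Let $N_k(g)=\max_{s\le t,\,j\in I_k}|g_{s,j}|$. Then

$$\omega(R)=\min_g\Big\{D(g)+R\sum_kN_k(g)\Big\}.\tag{15}$$

To see this, note that the differences of admissible triples $(x_0,w,v)$ fill the boxes with half-widths $\Delta^x,\Delta^w_s,\Delta^v_s$. Write the constraint in (3) as $y-y'=e$, where $e$ has $\ell_1$ norm at most $R$ on each group, and give this equality the multiplier $g$. By (14), the maximum of the Lagrangian is the expression in braces. The program is feasible and bounded, so linear programming duality gives (15).

The minimizers in (15) may have long memory, in which case they do not satisfy (9) with useful constants. The next lemma shows that a short memory costs little. Fix $\beta\in(0,1)$ larger than the spectral radius of $F$. For an integer $\tau\ge1$, consider the linear program

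$$\begin{aligned}J(R)=\min_{g,\gamma}\quad&D(g)+R\sum_k\gamma_k\\ \text{s.t.}\quad&|g_{s,j}|\le\gamma_k\,\beta^{(t-\tau-s)^+},\qquad s\le t,\ j\in I_k,\ 1\le k\le r.\end{aligned}\tag{16}$$

**Lemma 2.** *Under Assumptions 1 and 2, there is a constant $c$, depending only on $A,C,L,\beta$ and the bounds in Assumption 1, such that for all $t$, $i$, $\tau$ and $R>0$,*

$$J(R)\le\Big(1+\frac c\tau+\frac{cR}{\tau^2}\Big)\omega(R).$$

*Proof.* Below, $c$ may change from line to line, and $\omega$ stands for $\omega(R)$. Let $g$ attain the minimum in (15). If $t\le\tau$, take $\gamma_k=N_k(g)$ and we are done.

Suppose that $t>\tau$. By Assumption 1, $\sum_{s<t}|\psi_{s+1}|_1\le\omega/\mu$. Hence at least $\tau/2$ of the indices $s\in\{t-\tau,\dots,t-1\}$ satisfy $|\psi_{s+1}|_1\le2\omega/(\mu\tau)$.

Define a cutoff $\chi$ with $\chi_s=0$ for $s\le t-\tau$ and $\chi_t=1$, whose increments $\chi_{s+1}-\chi_s$ are equal at those indices and zero elsewhere. Each increment is at most $2/\tau$. The vectors

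$$u_s=(\chi_{s+1}-\chi_s)A^{\mathrm T}\psi_{s+1}$$

therefore vanish for $s<t-\tau$ and satisfy $|u_s|_1\le c\omega/\tau^2$.

We use the gain $L$ to compensate for the cutoff. Set $\pi_t=0$ and $g'_t=g_t$, and for $s<t$ let

$$\pi_s=F^{\mathrm T}\pi_{s+1}+u_s,\qquad g'_s=\chi_sg_s+L^{\mathrm T}\pi_{s+1}.$$

The adjoint sequence of $g'$ is $\psi'_s=\chi_s\psi_s+\pi_s$. This is clear at $s=t$, and for $s<t$ it follows by backward induction from

$$A^{\mathrm T}\psi'_{s+1}-C^{\mathrm T}g'_s=\chi_s\psi_s+u_s+F^{\mathrm T}\pi_{s+1}.$$

Since $\|F^m\|\le c\beta^m$, we have

$$|\pi_s|_1\le c\,\omega\tau^{-2}\beta^{(t-\tau-s)^+},\qquad\text{and hence}\qquad\sum_s|\pi_s|_1\le c\,\omega/\tau.$$

As $0\le\chi_s\le1$ and the side lengths are bounded, $D(g')\le D(g)+c\omega/\tau$. As $\chi_s=0$ for $s\le t-\tau$, the filter $g'$ is feasible in (16) with $\gamma_k=N_k(g)+c\omega/\tau^2$. Adding these bounds proves the lemma. □

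We can now describe the observer. Let $\bar\tau=\tau+1/(1-\beta)$, and take $b$ from (10) with

$$\sigma=n\bar\tau,\qquad\kappa=q\bar\tau,\qquad\theta=\Lambda/(\Lambda+\sigma).$$

For each pair $(t,i)$, let $(g,\gamma)$ solve (16) with $R=2b$. This step uses public data only.

Form a matrix $G$ with one row for each triple $(t,i,k)$. That row has entries $g_{s,j}/\gamma_k$ for $s\le t$ and $j\in I_k$, and zeros elsewhere. If $g$ vanishes on group $k$, the row is omitted and the corresponding message is zero. With $\xi$ given by (11), group $k$ sends at time $t$ the messages

$$m_{t,i,k}=\sum_{s\le t}\sum_{j\in I_k}g_{s,j}\,y_{s,j}+\gamma_k\,\xi_{t,i,k}.$$

The aggregator publishes

$$\underline z_{t,i},\ \overline z_{t,i}=\sum_km_{t,i,k}\ \mp\ \Big(\tfrac12D(g)+b\sum_k\gamma_k\Big).\tag{17}$$

**Theorem 3.** *Fix a partition of the agents and a horizon $T\le\infty$.*

*(i) Every private interval estimator satisfies $W_{t,i}\ge\omega_{t,i}(R_\delta)$ for all $t$ and $i$.*

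*(ii) Under Assumptions 1 and 2, the observer (17) is a private interval estimator for every $\tau\ge1$. Fix $\epsilon$ and $\rho$, and let $\mathcal L=\ln(1/\delta)$ and $\tau=\lceil\mathcal L^{2/3}\rceil$. There are constants $c',\delta_0>0$, independent of $t$, $i$ and $T$, such that for $\delta\le\delta_0$ its widths satisfy*

$$W_{t,i}\le\Big(1+c'\,\frac{\ln\mathcal L}{\mathcal L^{1/3}}\Big)\,\omega_{t,i}(R_\delta)\qquad\text{for all }t,i.$$

*Proof.* (i) Take two admissible trajectories that attain the maximum in (3) for $R=R_\delta$. Let $P_k$ and $P'_k$ be the corresponding laws of the messages of group $k$ up to time $t$.

These laws depend only on the coordinates with $s\le t$ and $j\in I_k$. Apply Lemma 1 to $y$ and to the signal obtained from $y$ by replacing those coordinates with the ones of $y'$. It shows that $P_k$ and $P'_k$ dominate a common nonzero measure.

By independence, the product of these measures is a nonzero common lower bound for the two joint laws of the messages. So the two laws of $(\underline z_{t,i},\overline z_{t,i})$ are not mutually singular.

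Under the first law, the interval almost surely contains $z_{t,i}$ and has length at most $W_{t,i}$. Under the second, it almost surely contains $z'_{t,i}$. Some interval therefore has all three properties, and $W_{t,i}\ge z_{t,i}-z'_{t,i}=\omega_{t,i}(R_\delta)$.

(ii) Since $\sum_{m\ge0}\beta^{(m-\tau)^+}=\bar\tau$, the constraints in (16) imply (9) with $\sigma=n\bar\tau$ and $\kappa=q\bar\tau$. The messages are public multiples of the coordinates of $Gy+\xi$, so they are differentially private by Theorem 2.

The variable $\xi_{t,i,k}$ depends only on $U_{t,i,k}$ and on the $\zeta_{s,j}$ with $s\le t$ and $j\in I_k$. Each group can therefore compute its messages causally from its own data and randomness. Containment follows from (14) and $|\xi_{t,i,k}|\le b$.

The width of (17) is $J(2b)$. By (15), $\omega(2b)\le\max\{1,2b/R_\delta\}\,\omega(R_\delta)$. Lemma 2 then gives, for every $\tau$ and $\delta$,

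$$W_{t,i}\le\Big(1+\frac c\tau+\frac{2cb}{\tau^2}\Big)\max\Big\{1,\frac{2b}{R_\delta}\Big\}\,\omega_{t,i}(R_\delta).\tag{18}$$

For $\tau=\lceil\mathcal L^{2/3}\rceil$, we have $\sigma=\Theta(\mathcal L^{2/3})$ and $\Lambda=\mathcal L+O(\ln\mathcal L)$. By (12),

$$b\le\lambda\mathcal L\big(1+O(\mathcal L^{-1/3}\ln\mathcal L)\big).$$

Also $R_\delta=2\lambda\mathcal L+O(1)$ and $b/\tau^2=O(\mathcal L^{-1/3})$. Substituting in (18) completes the proof. □

The proof of (i) uses only the interval for one component at one time. Publishing intervals for all components forever therefore costs asymptotically no more than publishing a single one.

## IV. Numerical Example

We return to the market model of [1], with $n$ firms. Here $A=0.85I+0.15P$ for a cyclic permutation matrix $P$, $C=I$, $\Phi=\mathbf 1^{\mathrm T}$, $\Delta^w_t=\Delta^v_t=\mathbf 1$ and $T=\infty$. Both assumptions hold. We consider $r\in\{1,n\}$ and large $t$.

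Because $A^{\mathrm T}\mathbf 1=\mathbf 1$, the moving average of $\mathbf 1^{\mathrm T}y$ over the last $K$ periods has $D(g)=n(K+1)/2$ and $N_k(g)=1/K$. This bounds $\omega$ from above through (15).

Conversely, because $A\mathbf 1=\mathbf 1$, for $0<h\le t-1$ there are admissible trajectories with

$$x_s-x'_s=(h+1-(t-s))^+\mathbf 1,\qquad y_s-y'_s=(h-(t-s))^+\mathbf 1.\tag{19}$$

They satisfy $z_t-z'_t=n(h+1)$. Choose $h$ so that $\frac nr\sum_{m\ge0}(h-m)^+=R$. The two bounds then coincide at $K=\lceil h\rceil$, which gives

$$\omega_{t,1}(R)=\min_{K\ge1}\Big\{\frac{n(K+1)}2+\frac{rR}K\Big\}=\sqrt{2nrR}+O(1).$$

By Theorem 3, the minimal width for large $t$ is

$$(2+o(1))\sqrt{nr\lambda\ln(1/\delta)}\qquad\text{as }\delta\to0.$$

Now consider any estimator fed with the white noise of [1]. For $h<2a_\infty$, the trajectories (19) produce perturbed data whose laws up to time $t$ are not mutually singular. The width is then at least $n(1+2a_\infty)\sim2n\lambda\ln(1/\delta)$, whatever the observer gain. The improvement is thus by an unbounded factor, even without a trusted aggregator.

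For explicit values, take $n=5$, $\rho=1$ and $\epsilon=\ln3$, as in [1]. At $\delta=0.1$, Theorem 1 lowers the noise radius from $2.604$ to $2.183$. At $\delta=10^{-6}$, it places the minimal radius in $[12.574,\,12.576]$, whereas $a_\infty\approx13.030$.

The table gives widths for moving averages released through Theorem 2 with $\sigma=\kappa=K$. The theorem is applied to each firm's signal when $r=n$. When $r=1$, it is applied to the sum of the signals, since summing does not increase $\ell_1$ distances. The resulting width is $n(K+1)/2+2rb/K$, and the lower bounds are those of Theorem 3(i).

| $\delta$ | Noise of [1]: at least | $r=n$: achieved $(K,\theta)$ | $r=n$: lower bound | $r=1$: achieved $(K,\theta)$ | $r=1$: lower bound |
|---|---|---|---|---|---|
| $10^{-6}$ | 135.3 | 60.4 (9, 0.76) | 37.1 | 25.0 (4, 0.85) | 18.0 |
| $10^{-12}$ | 261.0 | 75.5 (12, 0.80) | 52.5 | 31.5 (5, 0.90) | 25.0 |

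## V. Conclusion

For $\ell_1$ adjacency and fixed $\epsilon$ and $\rho$, the minimal amplitude of a private perturbation of an infinite signal is $a_\star-O(\delta)$. Under Assumptions 1 and 2, the minimal worst-case width of a causal, non-interactive private interval estimator is $(1+o(1))\,\omega_{t,i}(R_\delta)$ as $\delta\to0$. One observer attains this width at all times.

The optimality of the observer is asymptotic, its constants depend on the system, and the offline program (16) grows with $t$. Exact widths for fixed $\delta$, degenerate process disturbances and interactive protocols remain open.
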